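# No Second Thoughts: The Price of Adaptive Threshold and Prefix Queries in Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Bun, Steinke and Ullman showed that offline, online and adaptive queries give three different models of differential privacy. Their separation of the last two uses search queries, and they asked what happens for statistical queries and for natural families such as thresholds. We show that both families of statistical queries in their paper separate these two models, and we determine by how much. Fix $n$ rows, $(1,n^{-3})$-differential privacy, and error $1/100$.

- *Thresholds on $[0,1]$.* If each answer must be accurate with probability $99/100$, the number of answerable queries is $\exp(\tilde\Theta(n^{3/2}))$ online and $\exp(\Theta(n))$ adaptively.
- *Prefix queries with $B=\lceil n^{3/5}\rceil$ strings, or unions of $B$ intervals.* If all answers must be accurate simultaneously with probability $99/100$, it is $\exp(\tilde\Theta(n^{3/5}))$ online and $\exp(\Theta(n^{2/5}))$ adaptively.

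As in their definitions, an online mechanism need only be private for query sequences fixed in advance. Known offline algorithms answer far more queries, so each family separates all three models.

## 1 Introduction

A differentially private mechanism can answer only so many queries about a dataset, and the limit depends on how the queries arrive. Bun, Steinke and Ullman [BSU17] compared three possibilities.

- *Offline:* the mechanism sees every query before answering any.
- *Online:* the sequence is fixed beforehand, but each answer is due before the next query is revealed.
- *Adaptive:* the analyst writes each query after reading the earlier answers.

They separated the first two models with *prefix queries*, a family of statistical queries. To separate the last two they used search queries, and they left open whether statistical queries suffice. They also asked whether the models differ on natural families, and took *threshold queries* as the test case. Their BetweenThresholds algorithm answers $k$ adaptive thresholds with $O(\log k)$ rows.

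Later work found adaptivity to be cheap. Cohen, Lyu, Nelson, Sarlós and Stemmer [CLNSS24] proved that $\Omega(\log k)$ rows are needed for thresholds already in the online model, when all $k$ answers must be accurate. Nikolov and Tang [NT26], extending Nikolov, Tang and Ullman [NTU26], showed that for large datasets over a universe of size $N$, the three models have the same error on linear queries up to $\mathrm{polylog}(N)$ factors. That result does not cover small datasets over infinite universes. In the related setting of continual observation, Bun, Gaboardi and Wagaman [BGW26] separated oblivious from adaptive inputs using a variant of the search problem of [BSU17].

In this work we show that adaptivity does have a price for thresholds and prefix queries. For thresholds, the price appears once a small chance of error is allowed on each query. For prefix queries, it appears under exactly the definitions of [BSU17].

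### 1.1 Our Results

In this subsection $n$ is large, "private" means $(1,n^{-3})$-differentially private in the model at hand, and "accurate" means within $\pm1/100$.

**Theorem 1.1.** *Consider threshold queries on datasets in $[0,1]^n$, and require each answer to be accurate with probability $99/100$. Then*

1. *some private mechanism answers $\exp(\Omega(n^{3/2}/\log^3 n))$ online queries, but*
2. *no private mechanism answers more than $\exp(O(n))$ adaptive queries, and*
3. *no private mechanism answers more than $\exp(O(n^{3/2}))$ online queries.*

Thus the $\exp(\Omega(n))$ queries of [BSU17] cannot be improved in the adaptive model even if 1% of the answers may be wrong. In the online model the same allowance raises the exponent of $n$ from $1$ to $3/2$, and no further. By [CLNSS24], some such allowance is necessary for thresholds. For unions of several intervals, none is needed.

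**Theorem 1.2.** *Let $B=\lceil n^{3/5}\rceil$. Consider prefix queries with at most $B$ strings, or unions of at most $B$ intervals of $[0,1]$. Require all answers to be accurate simultaneously with probability $99/100$. Then*

1. *some private mechanism answers $\exp(\Omega(n^{3/5}/\log^3 n))$ online queries, but*
2. *no private mechanism answers more than $\exp(O(n^{2/5}))$ adaptive queries, and*
3. *no private mechanism answers more than $\exp(O(n^{3/5}))$ online queries.*

This separates the online and adaptive models for statistical queries. In both theorems, the algorithm of [BSU17] matches item 2. Offline, the number of answerable queries is at least a tower of height $\Omega(\log n)$ [BNSV15].

The gap between online and adaptive is superpolynomial in the number of queries. In the number of rows it is a factor of $(\log k)^{1/3-o(1)}$, and item 3 shows that the exponent $1/3$ is the right one. Our adaptive lower bound uses accuracy only on non-adaptive sequences. So every mechanism achieving item 1 loses its *privacy* guarantee against some adaptive analyst. The lower bounds use very large universes.

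### 1.2 Techniques

**Answering online queries.** Following [BNSV15, BSU17], we cut the sorted data into chunks and ask each chunk on which side of it a query falls. A chunk can answer truthfully at no privacy cost until the queries close in on its median. As they close in, they cut rows away from the median one by one. A chunk therefore needs a private *switch* that is usually open before any row is cut away, and is closed at all times after many are.

Our switch modifies the binary tree counter [DNPR10, CSS11]. The tree has $L\approx\log k$ levels, but we let each row influence only $w$ of them. This loses about $L/w$ in signal and leaves noise of about $\sqrt{wL}$. The two balance at $L^{2/3}$. To keep the switch closed, we need to control the noise only on the few tree nodes where rows were cut away. Here we use that the queries, and hence those nodes, are fixed before the noise is drawn.

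**The adaptive lower bound.** A fingerprinting identity, in the spirit of [BSU17], reduces many intervals to one. Ramsey's theorem, used as in [ALMM19, CLNSS24], stops the mechanism from anticipating when rows will be cut away. The halving argument of [CLNSS24] would now apply if the mechanism never recovered from a mistake. Our adaptive analyst arranges this by measuring time with the record high of the mechanism's score. Stretches of bad answers then take no time at all.

**The online lower bound.** A non-adaptive analyst cannot use that clock. Instead we compare the scores just before and just after a row is cut away, averaged over many time scales. This comparison is a discrete Hilbert transform, so it is small unless the scores have large variance. Large variance, in turn, increases a quadratic potential. The closest argument we know is Sanyal's $(\log T)^{2/3}$ mistake lower bound for private online learning [San26], which also combines causality with a variance recursion across scales.

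## 2 Preliminaries

### 2.1 Datasets and Differential Privacy

Datasets in $X^n$ are *adjacent* if they differ in one row. Distributions $P,P'$ are *$(\varepsilon,\delta)$-close* if $P(S)\le e^\varepsilon P'(S)+\delta$ and $P'(S)\le e^\varepsilon P(S)+\delta$ for all events $S$. An algorithm is *$(\varepsilon,\delta)$-private* if its outputs on adjacent datasets are $(\varepsilon,\delta)$-close. We use four standard facts.

- *Group privacy.* On datasets differing in $g\le1/\varepsilon$ rows, the outputs of an $(\varepsilon,\delta)$-private algorithm are $(1,eg\delta)$-close.
- *Gaussian mechanism* [DR14, Theorem A.1]. Adding independent $N(0,\sigma^2)$ noise to a vector of $\ell_2$-sensitivity $\Delta$ is $(1,\delta)$-private if $\sigma>\Delta\sqrt{2\ln(1.25/\delta)}$.
- *AboveThreshold* [DR14, Theorem 3.23]. Add $\mathrm{Lap}(2)$ noise to a threshold and independent $\mathrm{Lap}(4)$ noise to each query in a list of sensitivity-1 queries. Reporting the first noisy query to reach the noisy threshold is $(1,0)$-private.
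- *Subsampling* [BBG18]. Running an $(\varepsilon_0,\delta)$-private algorithm on $pn$ rows sampled without replacement is $(p(e^{\varepsilon_0}-1),p\delta)$-private.

### 2.2 Queries

A statistical query is a predicate on $X$, and its value is the fraction of rows satisfying it. We use three families.

- $\mathsf{Thresh}$ consists of the predicates $x\le y$ on $[0,1]$.
- $\mathsf{Int}_B$ consists of unions of at most $B$ intervals $(y,y']\subseteq[0,1]$.
- $\mathsf{Prefix}_B$ has universe $\{0,1\}^*$. A query is a set of at most $B$ strings, and a row satisfies it if one of them is a prefix of the row.

Prefix queries are a special case of interval queries. Assign the interval $J(\emptyset)=(0,1]$ to the empty string, and let $J(v0)$ and $J(v1)$ be the first and second half-open thirds of $J(v)$. Let $\iota(v)$ be the right endpoint of $J(v)$. Then $v$ is a prefix of $x$ exactly when $\iota(x)\in J(v)$. We therefore prove upper bounds for $\mathsf{Int}_B$ and lower bounds for $\mathsf{Prefix}_B$. A threshold is the complement of a query in $\mathsf{Int}_1$.

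### 2.3 Models of Interactive Queries

As in [BSU17], an *online* mechanism is private if its transcript is private for every fixed query sequence. An *adaptive* mechanism is private if its transcript is private for every adaptive analyst.

An answer is *accurate* if it is within $1/100$ of the query's value. Our lower bounds need only the following weak guarantee.

**Definition 2.1.** A mechanism is *accurate on average* if, for every dataset and every fixed sequence of $k$ queries, the expected fraction of accurate answers is at least $99/100$.

A query in $\mathsf{Int}_B$ is a signed sum of at most $2B$ thresholds. Running known threshold algorithms with error $1/(200B)$ gives the following.

**Proposition 2.2** ([BSU17, §5.4]; [BNSV15]). *There are $(1,\delta)$-private mechanisms that answer $k$ queries from $\mathsf{Int}_B$, all accurately with probability $99/100$, using*

- *$O\big(B(\log(kB/\delta)+\log^{2.5}B)\big)$ rows in the adaptive model, and*
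- *$B\cdot2^{O(\log^*(kB))}\cdot\mathrm{polylog}(B/\delta)$ rows in the offline model.*

## 3 Answering Online Interval Queries

**Theorem 3.1.** *There is a constant $C$ such that the following holds for all $B,k\in\mathbb N$, $\varepsilon\in(0,1]$ and $\beta,\delta\in(0,1/2)$. Let $L=\lceil\log_2(2Bk+1)\rceil$ and*
$$n\ge\frac C\varepsilon\,\big(B+\ln(1/\beta)\big)\,L^{2/3}\ln^2(BL/\delta).$$
*Then some $(\varepsilon,\delta)$-private online mechanism answers $k$ queries from $\mathsf{Int}_B$, and each answer is accurate with probability at least $1-\beta$.*

Throughout this section, $T=2Bk<2^L$ and $\ell=\lceil\ln(BL/\delta)\rceil+\ell_0$, where $\ell_0$ is a large integer constant. Set
$$w=\lceil L^{1/3}\rceil,\quad \sigma=2\sqrt{w\ell},\quad \theta=5\ell\sqrt{wL},\quad r=48\ell,\quad h=\lceil r(2\theta+L/w+1)\rceil .$$
Then $h=O(L^{2/3}\ell^2)$. Since $L\le e^\ell$ and $\ell_0$ is large, we have $hL+1\le e^{2\ell}$.

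We write $P\approx P'$ if $P$ and $P'$ are $(O(1),O(e^{-\ell}))$-close, with absolute constants that do not depend on $\ell_0$. This relation survives post-processing, mixtures, changes of $O(e^{-\ell})$ in total variation, and a constant number of chainings or independent compositions.

### 3.1 The Switch Algorithm

A *stream* $E$ is a multiset of at most $h$ *events*, each of which is a time in $[T]$. Let $E(t)$ count the events at times up to $t$.

A *dyadic interval of level $i$* is a set of times $((a-1)2^i,a2^i]$. Its *$w$-th ancestor* is the dyadic interval of level $i+w$ containing it. The *decomposition* of $[1,t]$ is its partition, from left to right, into at most $L$ dyadic intervals of strictly decreasing levels.

Call a dyadic interval $v$ *marked* if it contains an event and its $w$-th ancestor contains an event earlier than $v$. Let $\varphi(v)\in\{0,1\}$ indicate this. The value $\varphi(v)$ is known by the time $v$ ends.

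> **Figure 1: Switch.**
>
> Sample $\rho\sim\mathrm{Lap}(2)$. At each time $t=1,\dots,T$:
>
> 1. For each dyadic interval $v$ ending at $t$, shortest first:
>    - Set $\hat\varphi(v)=\varphi(v)+N(0,\sigma^2)$.
>    - If $v$ contains an event, add $\mathrm{Lap}(4)$ noise to its number of events, and *trip* if the result is at least $r/2+\rho$.
> 2. Let $v_1,\dots,v_s$ be the decomposition of $[1,t]$. Output *closed* if the algorithm has ever tripped, or if $\hat\varphi(v_1)+\dots+\hat\varphi(v_j)\ge\theta$ for some $j\le s$. Otherwise output *open*.

**Lemma 3.2.** *For streams fixed in advance, Switch has the following properties.*

*(a) If two streams differ by $O(1)$ insertions and deletions, their output distributions satisfy $\approx$.*

*(b) If $E(t)=0$, the output at time $t$ is open with probability at least $1-e^{-\ell}$.*

*(c) With probability at least $1-2e^{-\ell}$, the output is closed at every time $t$ with $E(t)=h$.*

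*Proof.* A stream has at most $hL$ nonempty dyadic intervals inside $[T]$. So $\rho$ and the Laplace variables of these intervals all have magnitude below $r/4$, except with probability $(hL+1)e^{-r/16}\le e^{-\ell}$. In that case we say the Laplace noise is *small*.

(a) By chaining, with deletions first, it suffices to consider $E'$ obtained from $E$ by inserting one event. Fix a level $i$. Within each interval of level $i+w$, the marked intervals of level $i$ are all the nonempty ones except the first. So the insertion changes at most one mark at level $i$. It changes one only if, in $E$, the new event's interval of level $i$ is empty and its interval of level $i+w$ is not. At most $w$ levels have this property. Thus $\varphi$ has $\ell_2$-sensitivity $\sqrt w$, and the two distributions of $\hat\varphi$ are $(1,e^{-\ell})$-close.

Next, run AboveThreshold on the fixed list of intervals that are nonempty in $E'$. On $E'$ this gives exactly the first trip. On $E$ it gives the first trip whenever the Laplace noise is small, since empty intervals then stay below the threshold. The output of Switch is a function of $\hat\varphi$ and the first trip, which are independent. This proves (a).

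(b) No trip has occurred and no interval in the decomposition is marked. A sum of at most $L$ of the Gaussians reaches $\theta$ with probability at most $\exp(-\theta^2/2L\sigma^2)\le e^{-3\ell}$. There are at most $L\le e^\ell$ partial sums.

(c) Assume that the Laplace noise is small. Assume also that, for every nonempty dyadic $v\subseteq[T]$, the Gaussians in the decomposition of $[1,\max v]$ sum to more than $-\theta$. These assumptions fail with probability at most $e^{-\ell}+hLe^{-3\ell}\le2e^{-\ell}$.

Suppose $E(t)=h$ and no trip has occurred. Each interval in the decomposition of $[1,t]$ then has fewer than $r$ events, so at least $h/r$ of them are nonempty.

Take two consecutive nonempty ones, of levels $i>i'$. Both lie in the parent of the earlier one, which has level $i+1$. Hence the later one is marked unless $i-i'\ge w$, and such a drop occurs at most $L/w$ times. So at least $h/r-1-L/w\ge2\theta$ intervals are marked. The partial sum ending at the last nonempty interval is therefore at least $\theta$. ∎

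### 3.2 The Online Interior Point Problem

In this problem, introduced in [BSU17], the algorithm holds a dataset $x$, receives points $y_1,\dots,y_T$, and labels each one $\mathsf L$ or $\mathsf R$. The label is *wrong* if it is $\mathsf R$ while $y_t<\min x$, or $\mathsf L$ while $y_t\ge\max x$.

Call $y^*$ *interior* if $\min x\le y^*<\max x$. To *compare with $y^*$* is to answer $\mathsf L$ if $y_t<y^*$ and $\mathsf R$ otherwise. Comparing with an interior point is never wrong.

Let $x\in[0,1]^{8h}$ and let $\mu$ be its $4h$-th smallest row. The *cell* at time $t$ is $(a_t,b_t]$, where $a_t$ is the largest of $y_1,\dots,y_t$ below $\mu$ and $b_t$ is the smallest that is at least $\mu$. The defaults are $-\infty$ and $+\infty$.

A row *exits*, to the left or to the right, at the first time it lies outside the cell. Rows exiting at the same time exit on the same side. Once some row has exited left, $a_t$ is interior. Once some row has exited right, $b_t$ is interior. We number the exits in order of time.

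> **Figure 2: Interior point algorithm.**
>
> Run three independent components.
>
> - The *gate* is a Switch on the times of exits $2h+1,\dots,3h$.
> - The *selector* is a Switch on the times of the left exits among exits $1,\dots,h$.
> - The *alarm* computes the number $m_t$ of exits among $1,\dots,3h$ that occur at time $t$. It rings if $m_t>0$ and $m_t+\mathrm{Lap}(1)\ge h/2$.
>
> On receiving $y_t$, update the components and use the first rule that applies.
>
> 1. If the alarm first rang at a time $s\le t$, compare with $y_s$.
> 2. If the gate is open, *save* the current cell and answer $\mathsf L$ exactly when $y_t\le a_t$.
> 3. Let $(a,b]$ be the last saved cell, initially the whole line. Compare with $a$ if the selector is closed, and with $b$ if it is open.

**Lemma 3.3 (Accuracy).** *For fixed $x$ and $y_1,\dots,y_T$, each label is wrong with probability at most $3e^{-\ell}$.*

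*Proof.* Rule 1 is never wrong, because a row exits at time $s$, which makes $y_s$ interior. Rule 2 is never wrong, because it tests whether $y_t<\mu$.

Let $t^*\le\infty$ be the time of exit $h$. If $t<t^*$, the gate is open at time $t$ except with probability $e^{-\ell}$. So let $t\ge t^*$. If more than $2h$ rows have exited by time $t^*$, then $m_{t^*}\ge h$, and the alarm rings except with probability $e^{-h/2}\le e^{-\ell}$.

Otherwise the gate is open at time $t^*$ except with probability $e^{-\ell}$. Rule 3 then uses a cell saved at time $t^*$ or later. There are three cases for the first $h$ exits.

- If they include both sides, then both $a$ and $b$ are interior.
- If all are left, then $a$ is interior, and the selector is closed at time $t$ except with probability $2e^{-\ell}$.
- If all are right, then $b$ is interior, and the selector is open at time $t$ except with probability $e^{-\ell}$. ∎

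**Lemma 3.4 (Privacy).** *For fixed $y_1,\dots,y_T$ and adjacent $x,x'$, the distributions of the label sequences satisfy $\approx$.*

*Proof.* Let $t_0\le\infty$ be the first time at which the cells of $x$ and $x'$ differ. If $t_0$ is finite, then $y_{t_0}$ separates the two medians. One dataset then has exactly $4h$ rows that are at most $y_{t_0}$, and the other has $4h-1$. In both, at least $4h-1\ge3h$ rows have exited by time $t_0$.

List the exits of the common rows before $t_0$, with their sides, and pad the list with copies of $t_0$. For either dataset, the first $3h$ exit times are obtained by inserting at most one entry into this list and truncating. (Entries equal to $\infty$ are discarded.) An insertion changes the contents of any fixed range of positions by at most one insertion and one deletion.

Hence the two inputs to the gate differ by $O(1)$ events, as do the two inputs to the alarm. The same holds for the selector if we delete its events at time $t_0$. Call this the *trimmed* selector.

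By Lemma 3.2(a), the outputs of the gate and of the trimmed selector satisfy $\approx$. So do those of the alarm. Indeed, only $O(1)$ counts $m_t$ differ, each by $O(1)$. Where both counts are positive the Laplace noise hides the difference, and where one is zero the other rings with probability $O(e^{-h/2})$.

For either dataset, define the *ideal* run to apply rules 1–3 using that dataset's gate, alarm and trimmed selector, but always the cells of $x$. The two ideal runs are the same function of their three components, so they satisfy $\approx$.

It remains to compare real and ideal runs. Using the cells of $x$ matters only if the gate is open at some time $t\ge t_0$. By Lemma 3.2(c), this has probability at most $2e^{-\ell}$. Trimming matters only if fewer than $h$ rows exit before $t_0$. In that case $m_{t_0}\ge2h$, so except with probability $e^{-\ell}$ the alarm rings and the selector is not consulted from $t_0$ on. ∎

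### 3.3 Releasing Unions of Intervals

*Proof of Theorem 3.1.* Let $M=1000\lceil B+\ln(4/\beta)\rceil$ and $n_1=M(8h+2\ell)$.

> **Figure 3: Online mechanism for $\mathsf{Int}_B$.**
>
> 1. Sample $n_1$ rows without replacement and sort them.
> 2. Draw independent $G_1,\dots,G_M\in\{0,\dots,2\ell\}$ with $\Pr[G_i=j]\propto e^{-|j-\ell|}$.
> 3. For $i=1,\dots,M$, take the next $8h$ rows as chunk $i$, then skip $G_i$ rows. Start an independent copy of Figure 2 on each chunk.
> 4. Given a query, send its $2B$ endpoints to every copy, repeating intervals if there are fewer than $B$. A chunk votes 1 if, for some interval $(y,y']$ of the query, it labels $y$ with $\mathsf L$ and $y'$ with $\mathsf R$. Otherwise it votes 0. Output the average vote.

**Accuracy.** Fix a query, the sample and the gaps. Each endpoint is interior to at most one chunk. A chunk with no interior endpoint and no wrong label votes the common value of the query on its rows.

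By Lemma 3.3, each chunk gives a wrong label on this query with probability at most $p=6Be^{-\ell}$, independently of the others. With $s=M/1000$, the probability that at least $s$ chunks do so is at most
$$\binom Ms p^s\le(1000ep)^s\le e^{-s}\le\beta/4.$$
Rows outside the chunks make up less than $1/1000$ of the sample. So the error on the sample is at most $(2B+s)/M+1/1000\le4/1000$. By Hoeffding's inequality, the sampling error exceeds $6/1000$ with probability at most $\beta/2$.

**Privacy.** We first analyze steps 2–4. Let $x$ be a sorted sample, and let $x^-$ omit the row in position $\pi$. The steps are also well defined on $x^-$.

Let $i$ be the first index for which $\pi$ is at most $2\ell$ plus the last position of chunk $i$. If there is none, the chunks of $x$ and $x^-$ coincide. Otherwise condition on $i$ and $G_1,\dots,G_{i-1}$. This does not affect the distribution of $G_i,\dots,G_M$.

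Suppose $G_i\ge1$. Compare the run on $x$ with the run on $x^-$ in which $G_i$ is lowered by one. Chunks $i$ and $i+1$ each change by at most one replaced row, and all other chunks are the same. By Lemma 3.4 these runs satisfy $\approx$. Moreover, $\Pr[G_i=0]\le e^{-\ell}$, and the laws of $G_i$ and $G_i-1$ are $(1,e^{-\ell})$-close.

Thus the outputs on $x$ and $x^-$ satisfy $\approx$, and by chaining so do the outputs on adjacent samples. For large $\ell_0$, steps 2–4 are therefore $(O(1),\delta)$-private. Subsampling gives $(\varepsilon,\delta)$-privacy once $n$ is at least a large constant times $n_1/\varepsilon$. ∎

## 4 A Lower Bound for Adaptive Queries

**Theorem 4.1.** *There is a constant $c>0$ such that the following holds for all sufficiently large $k$. Let $B\le k^{1/5}$, $\varepsilon\in(0,1]$ and $\delta\le1/(1000n)$. If an $(\varepsilon,\delta)$-private adaptive mechanism for $k$ queries from $\mathsf{Prefix}_B$ is accurate on average, then*
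$$n\ge cB\log k/\varepsilon.$$
*The same holds for $\mathsf{Thresh}$, with $B=1$.*

Both of our lower bounds pass through a simpler object. Think of $u_t$ as the number of blocks of rows that have been cut away, and of $Y_t$ as the mechanism's score for guessing a bit known only to the blocks that remain.

**Definition 4.2.** A *schedule* is a nondecreasing sequence $u\in\{0,\dots,m\}^k$. An *$(m,\gamma,\zeta)$-tracker*, for $\gamma\in(0,1]$, is a randomized process that at step $t$ reads $u_t$ and emits $Y_t$ from a finite subset of $[-1,1]$. It satisfies:

- **(T1)** On the all-zero schedule, $\frac1k\sum_t\mathbb E[Y_t]\ge\gamma$.
- **(T2)** If $u_t=m$, then $\mathbb E[Y_t\mid Y_1,\dots,Y_{t-1}]=0$.
- **(T3)** For each $j\in[m]$ and each schedule $u$ bounded by $j$, the outputs on $u$ and on $\min(u,j-1)$ are $(1,\zeta)$-close.

The tracker is *adaptive* if (T3) also holds when each $u_t$ is a function of $Y_1,\dots,Y_{t-1}$.

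An output sequence has the same probability under an adaptive schedule as under the fixed schedule generated along that sequence. In particular, (T2) extends to adaptive schedules.

**Lemma 4.3 (Tracker Lemma).** *Let $B\le n$, $\varepsilon\in(0,1]$ and $\delta>0$. Suppose an $(\varepsilon,\delta)$-private online mechanism for $k$ queries from $\mathsf{Prefix}_B$, or from $\mathsf{Thresh}$ with $B=1$, is accurate on average. Then there is an $(m,\gamma,\zeta)$-tracker with*
$$m=\Big\lceil\frac n{B\lfloor1/\varepsilon\rfloor}\Big\rceil,\qquad\gamma=\frac1{4B},\qquad m\zeta\le\frac{6n\delta}B.$$
*If the mechanism is private in the adaptive model, the tracker is adaptive.*

We prove this in Appendix A. The next lemma is the core of the adaptive bound. After the change of clock, its choice of nested intervals follows [CLNSS24].

**Lemma 4.4.** *An adaptive $(m,\gamma,\zeta)$-tracker with $m\zeta\le\gamma/30$ satisfies $6^m\ge\gamma^4k/270$.*

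*Proof.* Let $S_t=\sum_{s\le t}(Y_s-\gamma/2)$, and let $R_t=\max_{0\le s\le t}S_s$ be its record. We will choose levels $0\le\lambda_1\le\dots\le\lambda_m$. Let $P_j$ be the output distribution under the adaptive schedule
$$u_t=\#\{i\le j:R_{t-1}\ge\lambda_i\}.$$
By (T3), $P_j$ and $P_{j-1}$ are $(1,\zeta)$-close. Their schedules agree up to and including the step at which the record reaches $\lambda_j$, so
$$P_j[R_k\ge\lambda_j]=P_{j-1}[R_k\ge\lambda_j].\tag{1}$$
Under $P_0$ we have $\mathbb E[S_k]\ge\gamma k/2$ and $S_k\le k$. Hence $P_0[R_k\ge\gamma k/4]\ge\gamma/4$.

We now choose nested intervals $J_j=[\lambda_j,\lambda_j')$, starting from $J_0=[0,\gamma k/4)$. Split $J_{j-1}$ into equal parts: $\lceil100/\gamma\rceil$ of them if $j=1$, and six otherwise. Let $J_j$ be the part least likely to contain $R_k$ under $P_{j-1}$.

Write $p_j=P_j[R_k\in J_j]$. Closeness gives $p_1\le e\gamma/100+\zeta$, and $p_j\le p_{j-1}/2+\zeta$ for $j\ge2$. Therefore
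$$\sum_{j=1}^mp_j\le2e\gamma/100+2m\zeta\le\gamma/8.$$
By (1), $P_j[R_k\ge\lambda_j']\ge P_{j-1}[R_k\ge\lambda_{j-1}']-p_j$. Summing over $j$ gives
$$P_m[R_k\ge\lambda_m']\ge\gamma/8.\tag{2}$$

On the other hand, let $\tau$ be the first time at which the record reaches $\lambda_m$. Then $S_\tau\le\lambda_m+1$, and $u_t=m$ for $t>\tau$. By (T2) and Hoeffding's lemma, $e^{\gamma(S_t-S_\tau)}$ is a supermartingale for $t\ge\tau$. By the maximal inequality, the probability in (2) is at most $e^{-\gamma(|J_m|-1)}$. It follows that
$$\frac{\gamma^2k}{404\cdot6^{m-1}}\le|J_m|\le1+\frac{\ln(8/\gamma)}\gamma\le\frac4{\gamma^2},$$
which gives the lemma. ∎

*Proof of Theorem 4.1.* We may take $\delta=1/(1000n)$. Apply Lemma 4.3 with $B'=\min(B,n)$ in place of $B$. Then $m\zeta\le\gamma/30$ and $\gamma^4k\ge k^{1/5}/256$, so Lemma 4.4 gives $m=\Omega(\log k)$. Once $m\ge2$, the formula for $m$ gives $n\ge mB'/(4\varepsilon)$. For large $k$ this rules out $B'=n$, so $B'=B$. ∎

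## 5 A Lower Bound for Online Queries

We now show that the exponent $2/3$ in Theorem 3.1 is optimal.

**Theorem 5.1.** *There is a constant $c>0$ such that the following holds for all sufficiently large $k$. Let $\log B\le(\log k)^{1/3}$, $\varepsilon\in(0,1]$ and $\delta\le1/(4000Bn)$. If an $(\varepsilon,\delta)$-private online mechanism for $k$ queries from $\mathsf{Prefix}_B$ is accurate on average, then*
$$n\ge cB(\log k)^{2/3}/\varepsilon.$$
*The same holds for $\mathsf{Thresh}$, with $B=1$.*

### 5.1 The Potential Argument

Fix an $(m,\gamma,\zeta)$-tracker. For a fixed schedule $u$ and an interval of steps $J$, define
$$\Phi(u,J)=\mathbb E_u\Big[\Big(\frac1{|J|}\sum_{t\in J}Y_t\Big)^2\Big].$$
The next lemma says that the schedule can be raised by one with little loss of potential.

**Lemma 5.2.** *Let $U$ and $K>2U$ be integers with $H:=\sum_{s=1}^U1/s\ge200$, and let $j\in[m]$. Suppose $u$ is bounded by $j-1$ and equals $j-1$ on an interval $J$ whose length is divisible by $K$. Then there are an interval $J'$ of length $|J|/K$ and a schedule $u'$, bounded by $j$ and equal to $j$ on $J'$, such that*
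$$\Phi(u',J')\ge\Big(1-\frac{6000}{H^2}\Big)\Phi(u,J)-8\zeta-\frac{2U}K.$$

*Proof.* Split $J$ into $K$ equal parts and let $A_i$ be the average of $Y_t$ over part $i$. Indices are taken modulo $K$, and $\operatorname{avg}$ denotes the average over $i$. Let $\bar A=\operatorname{avg}A_i$. Writing $\mathbb E$ for expectation under $u$, put
$$\Phi=\mathbb E[\bar A^2]=\Phi(u,J),\qquad V=\mathbb E[\operatorname{avg}(A_i-\bar A)^2].$$
Using the probability weights $p_s=1/(sH)$ on $s\in[U]$, define
$$f_i=\sum_sp_sA_{i+s},\qquad b_i=\sum_sp_sA_{i-s},\qquad F_i=\sum_sp_sA_{i+s}^2,$$
$$Q_i=\sum_sp_s(A_{i+s}-b_i)^2,\qquad D_i=2|b_i(f_i-b_i)|.$$
Then $Q_i,D_i\in[0,4]$, and expanding the square gives
$$|F_i-b_i^2-Q_i|=D_i.\tag{3}$$

**Claim 5.3.** $\mathbb E[\operatorname{avg}D_i]\le20\sqrt{(\Phi+V)V}/H$.

*Proof of Claim 5.3.* The map $A\mapsto f-b$ is a cyclic convolution. At frequency $\omega$, its multiplier has modulus
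$$\frac2H\Big|\sum_{s\le U}\frac{\sin(s\omega)}s\Big|.$$
This vanishes at $\omega=0$. For $0<\omega\le\pi$, the terms with $s\le1/\omega$ contribute at most 1 to the sum. The rest contribute at most $\pi$ by summation by parts, since consecutive sums of $\sin(s\omega)$ are bounded by $\pi/\omega$. So the modulus is always below $10/H$, and Parseval's identity gives
$$\mathbb E[\operatorname{avg}(f_i-b_i)^2]\le100V/H^2.$$
By convexity, $\mathbb E[\operatorname{avg}b_i^2]\le\Phi+V$. The claim follows from Cauchy–Schwarz. ∎

Let $u^{(i)}$ be $u$ raised to $j$ from the start of part $i$ onward, and write $\mathbb E_i$ for expectation under it. Suppose $U<i\le K-U$. Then $b_i$ is determined before part $i$, so $\mathbb E_i[b_i^2]=\mathbb E[b_i^2]$. By (T3),
$$\mathbb E_i[Q_i]\ge\mathbb E[Q_i]/e-4\zeta,\qquad\mathbb E_i[D_i]\le e\,\mathbb E[D_i]+4\zeta.$$
Applying (3) once under each schedule, we obtain $\mathbb E_i[F_i]\ge\Gamma_i$, where
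$$\Gamma_i:=(1-1/e)\,\mathbb E[b_i^2]+\mathbb E[F_i]/e-(e+1/e)\,\mathbb E[D_i]-8\zeta.$$

Choose $u'=u^{(i)}$ and $J'=$ part $i+s$ so as to maximize $\mathbb E_i[A_{i+s}^2]$ over $U<i\le K-U$ and $s\in[U]$. Then $\Phi(u',J')\ge\Gamma_i$ for all these $i$. For the other $2U$ indices, $\Gamma_i\le1$. Hence
$$\Phi(u',J')\ge\operatorname{avg}\Gamma_i-2U/K.$$
We have $\operatorname{avg}b_i^2\ge\bar A^2$ and $\mathbb E[\operatorname{avg}F_i]=\Phi+V$. By Claim 5.3 and the AM–GM inequality,
$$\operatorname{avg}\Gamma_i+8\zeta\ \ge\ \Phi+\frac Ve-\frac{62}H\sqrt{(\Phi+V)V}\ \ge\ \Phi+\frac Ve-\frac V6-\frac{6000}{H^2}(\Phi+V).$$
Since $H\ge200$, the coefficient of $V$ is positive, and we may drop that term. ∎

*Proof of Theorem 5.1.* Take $\delta=1/(4000Bn)$ and apply Lemma 4.3 with $B'=\min(B,n)$. The tracker has $m\zeta\le\gamma^2/32$. Set
$$U=\lceil e^{200\sqrt m}\rceil,\qquad K=\lceil20mU/\gamma^2\rceil,\qquad W=\lceil3/\gamma^2\rceil,$$
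so that $H\ge200\sqrt m$.

Suppose that $K^mW\le\gamma k/10$. Partition $[k]$ into intervals of length $K^mW$ and one shorter remainder. By (T1), on the all-zero schedule some full interval has expected average at least $0.9\gamma$. Its potential is at least $0.81\gamma^2$.

Apply Lemma 5.2 for $j=1,\dots,m$. We obtain a schedule that equals $m$ on an interval of length $W$, where the potential is at least
$$0.85\cdot0.81\gamma^2-\gamma^2/4-\gamma^2/10>\gamma^2/3.$$
But (T2) makes the $Y_t$ on that interval orthogonal, so the potential is at most $1/W\le\gamma^2/3$. This is a contradiction.

Therefore $K^mW>\gamma k/10$, which gives
$$\log k=O\big(m^{3/2}+m\log(2B)\big).$$
Since $\log B\le(\log k)^{1/3}$, we get $m=\Omega((\log k)^{2/3})$. We conclude as in the proof of Theorem 4.1. ∎

### 5.2 Separating the Three Models

*Proof of Theorems 1.1 and 1.2.* Take $\varepsilon=1$ and $\delta=n^{-3}$.

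For item 1 of Theorem 1.1, apply Theorem 3.1 with $B=1$ and $\beta=1/100$. Its condition holds when $\log k$ is a small constant times $n^{3/2}/\log^3n$.

For item 1 of Theorem 1.2, take $B=\lceil n^{3/5}\rceil$ and $\beta=1/(100k)$, and use a union bound over the queries. The condition holds when $\log k$ is a small constant times $n^{3/5}/\log^3n$.

Both accuracy requirements imply accuracy on average. For a large constant $C'$, Theorem 4.1 rules out $\log k\ge C'n/B$ in the adaptive model, and Theorem 5.1 rules out $\log k\ge C'(n/B)^{3/2}$ in the online model. Their conditions on $B$ and $\delta$ hold in these ranges for large $n$. This gives items 2 and 3. ∎

Finally, Proposition 2.2 answers $\exp(\Omega(n/B))$ adaptive queries for both values of $B$, which matches item 2. It also answers a tower of height $\Omega(\log n)$ offline queries, which exceeds item 3.

## Appendix A: The Tracker Lemma

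We prove Lemma 4.3 for prefix queries and treat thresholds at the end. We may assume that answers lie in $[0,1]$.

Split the row indices into $B$ *groups* of size at most $\lceil n/B\rceil$. Split each group into $m$ possibly empty *blocks* of size at most
$$g=\min(\lfloor1/\varepsilon\rfloor,\lceil n/B\rceil).$$
Either $m=1$ or $g=\lfloor1/\varepsilon\rfloor<n/B$, and in both cases $mg\le2n/B$. We take $\zeta=3g\delta$, so $m\zeta\le6n\delta/B$. Give the groups distinct binary labels $\langle i\rangle$ of equal length.

**The experiment.** Let $I\in[B]$, let $u$ be a schedule, and let $D$ be a set of $B(k+m)$ positive integers. Cut $D$ into $B$ consecutive runs of size $k+m$. Name the elements of run $i$ as *lengths* $l^i_1<\dots<l^i_m$ and *depths* $d^i_1<\dots<d^i_k$. In run $I$, interleave them so that exactly $u_t$ lengths lie below $d^I_t$. In every other run, put all depths below all lengths.

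The experiment $\mathrm{Exp}(I,u,D)$ proceeds as follows.

- Draw independent uniform infinite binary strings $z^1,\dots,z^B$. Each row in block $j$ of group $i$ is $\langle i\rangle$ followed by the first $l^i_j$ bits of $z^i$.
- At step $t$, draw a bias uniformly from $[0,1]$, then independent bits $c^1_t,\dots,c^B_t$ with that bias.
- The query has one string for each group $i$. It is $\langle i\rangle$ followed by the first $d^i_t$ bits of $z^i$, with the last bit flipped if $c^i_t=0$.
- Given the answer $a_t$, draw $s_t\in\{\pm1\}$ with mean $2a_t-1$, and emit
$$Y^I_t=s_t\Big(c^I_t-\frac{1+\sum_{i\ne I}c^i_t}{B+1}\Big).$$

By Laplace's rule of succession, the fraction is the conditional mean of $c^I_t$ given the other bits of step $t$.

**Removing the dependence on $D$.** Fix $\eta>0$. Colour each $D$ by the probabilities of all output sequences of $\mathrm{Exp}(I,u,D)$, for all $I$ and $u$, rounded down to multiples of $\eta$. There are finitely many colours. By the infinite Ramsey theorem, there is an infinite $\mathcal H\subseteq\mathbb N$ whose subsets of size $B(k+m)$ all have the same colour.

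For $i=1,\dots,B$ in turn, reserve increasing elements of $\mathcal H$ in the order
$$\text{page }0,\quad l^i_1,\ \text{page }1,\ \text{spare},\quad\dots,\quad l^i_m,\ \text{page }m,\ \text{spare},$$
where a *page* consists of $k$ elements and a *spare* is a single element.

The candidate tracker with index $I$ builds the dataset from these lengths. On reading $u_t$, it uses the $t$-th element of page $u_t$ as the depth for group $I$. For every other group it uses the $t$-th element of page 0. The dataset does not depend on $u$, so this is an online process. On a fixed schedule it runs $\mathrm{Exp}(I,u,D)$ for some $D\subseteq\mathcal H$.

**Property (T1).** On the all-zero schedule, the dataset and the queries do not depend on $I$. A row in group $i$ satisfies query $t$ exactly when $c^i_t=1$. So the true value $q_t$ is a fixed convex combination of $c^1_t,\dots,c^B_t$.

The following computation is a version of the fingerprinting lemma of [BSU17]. Summing the definition of $Y^I_t$ gives
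$$\sum_IY^I_t=s_tZ_t,\qquad Z_t=\frac{\sum_i(2c^i_t-1)}{B+1}\in[-1,1].$$
For $i\ne i'$ we have $\mathbb E[(2c^i_t-1)(2c^{i'}_t-1)]=1/3$. Hence
$$\mathbb E[(2q_t-1)Z_t]=\frac{1+(B-1)/3}{B+1}\ge\frac13.$$
Accuracy on average gives $\frac1k\sum_t\mathbb E|a_t-q_t|\le2/100$. Therefore
$$\frac1k\sum_t\sum_I\mathbb E[Y^I_t]\ge\frac13-\frac4{100}>\frac14.$$
Some $I$ thus satisfies (T1) with $\gamma=1/(4B)$. Fix this $I$.

**Property (T2).** If $u_t=m$, then $d^I_t$ exceeds every length and every earlier depth of group $I$. The bit of $z^I$ at this depth therefore appears neither in the dataset nor in an earlier query. In query $t$ it acts as a one-time pad for $c^I_t$. So, given the other bits $c^i_t$, the bit $c^I_t$ is independent of $s_t$ and the earlier outputs jointly. Thus $Y^I_t$ has conditional mean zero.

**Property (T3).** Let $u$ be bounded by $j$. Modify the dataset by lengthening block $j$ of group $I$ from $l^I_j$ to the spare after page $j$. Keep the rule for forming queries unchanged.

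This changes at most $g$ rows. Condition on the strings $z^i$, the bits $c^i_t$ and the coins used to draw the $s_t$. The analyst is then non-adaptive if $u$ is fixed, and adaptive otherwise. By group privacy in the corresponding model, followed by averaging, the original and modified outputs are $(1,eg\delta)$-close.

In the modified dataset, exactly $\min(u_t,j-1)$ lengths of group $I$ lie below its depth at step $t$. So on a fixed schedule the modified process is $\mathrm{Exp}(I,\min(u,j-1),D')$ for some $D'\subseteq\mathcal H$. By the choice of $\mathcal H$, it gives each output sequence the same probability, to within $\eta$, as the tracker does on $\min(u,j-1)$.

This bound also holds for adaptive $u$, by considering the fixed schedule generated along each output sequence. The number of output sequences is finite and does not depend on $\eta$. So we may choose $\eta$ at the outset to make the total variation distance at most $g\delta/10$. This gives (T3) with $\zeta=3g\delta$.

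**Thresholds.** Let $B=1$, and run a threshold mechanism on the rows $\iota(x_i)$. Given the prefix query $v0$, ask the threshold $\iota(v0)$ and return its answer. Given $v1$, ask the same threshold and return one minus its answer. This preserves privacy in either model. It preserves accuracy whenever every row strictly extends $v$. That holds on the all-zero schedule, which is the only place where the proof used accuracy. ∎
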